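# Low Rank Samplers with Nearly Optimal Solve Counts in Log-Concave Bayesian Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian linear inverse problem, an independence sampler can require a number of forward solves that is exponential in the information its proposal misses. We show that a nearly linear number suffices when the prior is Gaussian, the likelihood is positive and log-concave, and the misfit gradient has an exponential moment under the posterior. Our sampler applies the forward operator to fresh prior draws and resamples among unit linear combinations of these draws and the current state. Started from the prior, it reaches total variation error $\varepsilon$ with $O((\Lambda+J)J^3)$ forward solves and no adjoint solves, in any dimension. Here $\Lambda$ is a measure of information gain whose average over the data is at most one plus three times the mutual information, and $J$ is logarithmic in $\Lambda$, $1/\varepsilon$ and the gradient scale. In the worst case every algorithm needs $\Omega(\Lambda/\log\Lambda)$ solves, even with adjoints, and $\Omega(\Lambda^2/\log\Lambda)$ if log-concavity is dropped. These results count solves only. The low-dimensional resampling step is assumed to be exact.

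## 1 Introduction

The Bayesian solution of an inverse problem is a posterior distribution, usually explored by sampling. When the forward operator involves a large simulation, the natural measure of cost is the number of applications of that operator or its adjoint. In an ill-posed problem the data constrain few features of the unknown. One would therefore like this number to depend on how much the data reveal, and not on the mesh or the number of measurements.

Brown, Saibaba and Vallélian [8] pursued this goal for Gaussian priors and Gaussian noise. Their low rank independence sampler (LRIS) proposes from the approximation studied in [21] and corrects it with one forward solve per iteration. Its error after $s$ iterations is of order $(1-1/N_1)^s$, where $N_1$ is the supremum of the ratio of target to proposal. Thus its cost is exponential in the information $\log N_1$ left out of the proposal. Importance sampling has the same difficulty [1, 9]. The remedy in [8], and in its sequel [20], is to compute enough Hessian eigenvectors that almost nothing is left out. This uses an adjoint solver and a Hessian that does not vary with the unknown.

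Many likelihoods of interest, such as those for photon counts, binary measurements and Laplace noise, are log-concave but have no constant Hessian. Likelihood-informed dimension reduction [12, 22] treats non-Gaussian problems using gradients, with an error controlled by the discarded eigenvalues of an averaged matrix. Preconditioned Crank–Nicolson and elliptical slice sampling [18, 19] need no adjoint, but explicit bounds such as those of [2] grow polynomially with the curvature of the misfit. Entropy contraction is known for Gibbs updates on random affine subspaces, at a rate that depends on the dimension and condition number [3]. Dimension-free sampling with only pointwise access to a Lipschitz log-likelihood is studied in [24].

We prove that for a Gaussian prior, a linear operator and a log-concave likelihood satisfying Assumption 1 below, the number of forward solves needed is the information gain up to logarithmic factors (Theorem 2). No eigenvectors, derivatives or adjoints are used. We know of no earlier bound of this order for this class, with or without adjoints. Theorem 3 shows that the order cannot be improved in the worst case, and that the statement is false without log-concavity.

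The sampler is a higher-dimensional Gibbs version of the elliptical update of [18]. It reuses solves through linear combinations, as ensemble transform filters do [4]. The closest geometric result is that of Klartag and Regev [16], who show that a random subsphere sees approximately the correct mass of a set that is not too small. At our ranks the corresponding mass can be far from its mean, so a different argument is needed. We reveal the random subspace along a Brownian path and use Föllmer's entropy formula [17]. This strategy comes from localization schemes [10], including their use with exceptional events [15]. The new ingredient is a stability estimate for the posterior restricted to the subspace.

Section 2 describes the model. Section 3 presents the sampler, its convergence and the lower bounds. Section 4 gives examples, Section 5 discusses limitations, and the Appendix contains the proofs.

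## 2 The Bayesian Statistical Inverse Problem

We fix any hyperparameters and choose coordinates in which the prior is $\gamma=\mathcal N(0,I_n)$. The forward operator $A\in\mathbb R^{m\times n}$ then includes a square root of the prior covariance. The posterior is

$$
\pi(dx)=f(x)\,\gamma(dx),\qquad f\propto e^{-\Phi},\qquad \Phi(x)=\varphi(Ax).\tag{1}
$$

The misfit $\varphi$ depends on the data and is known. A *forward solve* evaluates $x\mapsto Ax$, and an *adjoint solve* evaluates $w\mapsto A^\top w$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** The function $\Phi:\mathbb R^n\to\mathbb R$ is convex, and for some $G\ge2$,

$$
\mathbb E_\pi \exp\big(|\nabla\Phi(X)|/G\big)\le 2.\tag{2}
$$

The gradient exists almost everywhere, and no smoothness is required. Our bounds depend on $G$ only through its logarithm.

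To measure the information gain, set

$$
D=\mathrm{KL}(\pi\|\gamma),\qquad T=n-\mathbb E_\pi|X|^2,\qquad \bar x=\mathbb E_\pi X,
$$

and let $\Lambda$ be any number satisfying

$$
\Lambda\ge 1+D+T_+ .\tag{3}
$$

The decrease in differential entropy from prior to posterior is $D+T/2$. Hence the right side of (3) is comparable to the largest of $1$, the relative entropy, and this decrease. It is also controlled by two familiar quantities.

**Proposition 1.**

1. *Under Assumption 1, define the effective dimension $d=\operatorname{tr}(I-\operatorname{Cov}_\pi X)+|\bar x|^2$. Then $1+D+T_+\le 3+d(1+\log G)$.*
2. *Suppose the unknown and the data are drawn from the Bayesian model, and the likelihood is log-concave for every data value. If $\mathcal I$ is their mutual information, then $\mathbb E(1+D+T_+)\le1+3\mathcal I$.*

*Proof.* See Appendix A.

## 3 Sampling with Random Low-Rank Subspaces

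### 3.1 The Sampler

Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^k$. If the columns of $Z\in\mathbb R^{n\times k}$ are independent prior draws, then $Za$ is a prior draw for every unit vector $a$. Once $AZ$ is known, the likelihood of all these draws is available without another solve.

> **Algorithm 1** (rank $k$). Draw $x_{(0)}\sim\gamma$ and compute $Ax_{(0)}$. For $s=1,2,\dots$:
>
> 1. Draw $z_2,\dots,z_k$ independently from $\gamma$, and set $Z=[x_{(s-1)},z_2,\dots,z_k]$.
> 2. Form $AZ$, using $k-1$ forward solves.
> 3. Draw $a$ from the distribution proportional to $\exp\{-\varphi((AZ)a)\}\,\omega(da)$.
> 4. Set $x_{(s)}=Za$ and $Ax_{(s)}=(AZ)a$.

Denote the transition kernel by $P_k$.

**Proposition 2.** *For every $k\ge2$, the kernel $P_k$ is reversible with respect to $\pi$.*

*Proof.* See Appendix A.

### 3.2 Analysis of Convergence

Throughout this subsection Assumption 1 holds, $0<\varepsilon\le1/2$, and

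$$
J=\log(G\Lambda/\varepsilon),\qquad K=\Lambda+J.
$$

The weight of a matrix $Z$ is

$$
F(Z)=\int f(Za)\,\omega(da).
$$

It has mean one when $Z$ is standard Gaussian. If it were close to one, a single iteration would be enough. However, even for linear $\Phi$, the fluctuations of $\log F$ are of order $D/\sqrt k$, which is large until $k$ reaches order $D^2$. At nearly linear rank we use only the following weaker fact.

**Proposition 3.** *If $k\ge CKJ$ and $Z$ is standard Gaussian, then $\Pr\{F(Z)\le e^{-K}\}\le C\varepsilon$.*

*Proof.* See Appendix A.

Outside an event of small probability, the first iteration therefore gives a density at most $2e^K$ relative to $\pi$. A constant spectral gap would then guarantee convergence only after $O(K)$ further iterations, which again gives a quadratic total cost. We prove contraction of relative entropy instead.

**Theorem 1.** *Suppose Assumption 1 holds and $k\ge CKJ$. Every probability measure $\nu$ with $1/2\le d\nu/d\pi\le2e^K$ satisfies*

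$$
\mathrm{KL}(\nu P_k\|\pi)\le \frac{CKJ\log(1/\varepsilon)}{k}\,\mathrm{KL}(\nu\|\pi)+C\varepsilon^2 .
$$

*Proof.* See Appendix A.

Our main result follows.

**Theorem 2.** *Suppose Assumption 1 holds. If*

$$
k\ge CKJ\log(1/\varepsilon)\qquad\text{and}\qquad s\ge C\log(K/\varepsilon),
$$

*then the output of Algorithm 1 satisfies $\|\mathrm{Law}(x_{(s)})-\pi\|_{TV}\le\varepsilon$. In particular, such a sample can be drawn with*

$$
O\big(KJ\log(1/\varepsilon)\log(K/\varepsilon)\big)=O\big((\Lambda+J)J^3\big)
$$

*forward solves and no adjoint solves, for all $m$ and $n$.*

*Proof.* See Appendix A.

By Proposition 1, the count is also at most $1+d$ times logarithmic factors. Choosing $k$ requires upper bounds for $\Lambda$ and $G$. If these are underestimated, the chain still has the correct stationary distribution.

### 3.3 Lower Bounds

Consider randomized algorithms that know $m$, $n$ and $\varphi$, make at most $q$ adaptively chosen forward or adjoint solves, and have unlimited computation. Call such an algorithm *correct* if its output is within $1/4$ of $\pi$ in total variation for every $A$ satisfying (2) and (3).

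**Theorem 3.** *Let $\Lambda$ be sufficiently large and $G=\Lambda^4$.*

1. *For the convex misfit $\varphi(u)=|u|^2/2$ and suitable $m,n$, every correct algorithm has $q\ge c\Lambda/\log\Lambda$.*
2. *For the nonconvex misfit $\varphi(u)=-\log\sum_j e^{u_j}$ and suitable $m,n$, every correct algorithm has $q\ge c\Lambda^2/\log\Lambda$.*

*Proof.* See Appendix A.

For these parameters Theorem 2 gives $O(\Lambda\log^2\Lambda)$ solves for every convex misfit. Algorithm 1 is thus worst-case optimal up to logarithmic factors, even among methods with adjoints. Part 1 adapts the random matrix approach of [7, 11] to separate access to $A$ and $A^\top$; see [23] for sharper bounds under access to the precision matrix. Part 2 shows that linearity of the operator alone does not give a nearly linear cost.

### 3.4 Computational Costs

Table 1 lists the work in one iteration. All solves within an iteration can run in parallel, so there are only $O(\log(K/\varepsilon))$ sequential rounds of solves.

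| Operation | Forward solves | Other work |
|---|---|---|
| Forming $Z$ and $AZ$ | $k-1$ | $O(nk)$ |
| Drawing $a$ | $0$ | Sampling on a sphere in $\mathbb R^k$; each density evaluation takes $O(mk)$ operations and one call to $\varphi$ |
| Updating $x$ and $Ax$ | $0$ | $O((m+n)k)$ |

*Table 1: Cost of one iteration of Algorithm 1.*

We assume that Step 3 is exact, and we do not bound the number of calls to $\varphi$ that it needs.

## 4 Illustrations

### 4.1 Gaussian Noise

Let $\varphi(u)=\mu|u-b|^2/2$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mu A^\top A$. Then

$$
d=\sum_j\frac{\lambda_j}{1+\lambda_j}+|\bar x|^2 .
$$

Under $\pi$, the gradient $\nabla\Phi$ is Gaussian with mean $-\bar x$ and covariance at most $\mu A^\top A$. We may therefore take $G=C\{1+|\bar x|+(\sum_j\lambda_j)^{1/2}\}$.

The sampler can also correct an existing approximation. Let the LRIS proposal of [8], built from $r$ exact leading eigenpairs, play the role of $\gamma$. The remaining misfit is a convex quadratic, and restricting it to a subspace takes one forward solve per column, plus one for the proposal mean. The formulas in [8] give $f\le N_1$ and $N_1^2\ge\prod_{j>r}(1+\lambda_j)$. Hence

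$$
D\le\log N_1,\qquad T\le\sum_{j>r}\frac{\lambda_j}{1+\lambda_j}\le2\log N_1 .
$$

Theorem 2 applies with $\Lambda=1+3\log N_1$. The factor $N_1$ in the LRIS bound is replaced by $\log N_1$, up to powers of $J$.

### 4.2 Computed Tomography with Photon Counts

Suppose the counts $b_i$ are independent Poisson variables with means $\theta_i(x)=I_0e^{-(Ax)_i}$. The misfit $\varphi(u)=\sum_i(I_0e^{-u_i}+b_iu_i)$ is convex, but its Hessian is unbounded.

Let $\rho$ be the largest row norm of $A$, let $B=\sum_i b_i$, and let $p(b)$ be the marginal probability of the data. Then $|\nabla\Phi|\le\rho(B+\sum_i\theta_i)$. The likelihood times $\exp(\sum_i\theta_i/2)$ equals $2^B$ times the likelihood for the means $\theta_i/2$. Consequently,

$$
\mathbb E_\pi\exp\Big(\tfrac12\sum_i\theta_i\Big)\le \frac{2^B}{p(b)}.
$$

By Jensen's inequality, Assumption 1 holds with $G=C(1+\rho)\{1+B+\log(1/p(b))\}$. Beyond their effect on $\Lambda$, the data enter the solve count only through $\log G$.

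For Laplace noise, Huber misfits and logistic observations, $\Phi$ is Lipschitz. One can then take $G=2\max\{1,\operatorname{Lip}\Phi\}$.

## 5 Discussion

Low-rank methods for Gaussian problems rest on the principle that cost should follow the number of data-informed directions. Under Assumption 1, we have shown that this principle holds for log-concave likelihoods, up to logarithmic factors in the number of solves. The informed directions never have to be identified.

Four limitations remain. First, we have no bound on the arithmetic cost of Step 3. Second, $\Phi$ must be finite, which excludes hard constraints. Third, we do not know whether $T_+$ or $\log G$ can be removed from the bound. Finally, the hyperparameters are fixed. The kernel $P_k$ is a valid conditional update in a hierarchical Gibbs sampler, but our results do not address the mixing of the hyperparameters.

## Appendix A: Proofs

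We use the entropy inequality and the weighted Pinsker inequality [6, Theorem 2.1]. For probability measures $R$ and $Q$, they read

$$
\mathbb E_Ru\le\mathrm{KL}(R\|Q)+\log\mathbb E_Qe^u,\tag{4}
$$

$$
|\mathbb E_Ru-\mathbb E_Qu|^2\le2\big(1+\log\mathbb E_Qe^{u^2}\big)\,\mathrm{KL}(R\|Q).\tag{5}
$$

Call $u$ *subgaussian* if $\mathbb Ee^{s(u-\mathbb Eu)}\le e^{s^2/2}$ for all real $s$. In that case $\mathbb Ee^{(u-\mathbb Eu)^2/4}\le\sqrt2$. For a unit vector $\theta$, the variable $\sqrt k\,\theta\cdot a$ is subgaussian under $\omega$. So is $\sqrt\alpha\,\theta\cdot y$ under any density equal to $e^{-\alpha|y|^2/2}$ times a log-concave function [5]. We also use Prékopa's theorem that marginals of log-concave functions are log-concave.

If $V$ is convex on $\mathbb R^n$ and $\nabla V$ is $\eta^{-1}$-Lipschitz, then

$$
V(y)-V(y')-\nabla V(y')\cdot(y-y')\ge\tfrac\eta2|\nabla V(y)-\nabla V(y')|^2.\tag{6}
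$$

If in addition $V\ge0$, then $\eta|\nabla V|^2\le2V$.

### A.1 Brownian Interpolation

Under $\mathbb P_0$, let $(Z_t)_{0\le t\le1}$ be a standard $n\times k$ Brownian motion and let $a\sim\omega$ be independent of it. Then $Y_t=Z_ta$ is a standard Brownian motion independent of $a$. Put $X=Y_1$ and $d\mathbb P=f(X)\,d\mathbb P_0$. Under $\mathbb P$ we have $X\sim\pi$.

*Proof of Proposition 2.* Choose an orthogonal matrix $O=O(a)$ with $Oe_1=a$. Under $\mathbb P$, given $X$ and $a$, the first column of $Z_1O$ is $X$ and the other columns are independent standard Gaussians. Given $Z_1$, the law of $a$ is proportional to $f(Z_1a)\,\omega(da)$. Multiplying $Z$ on the right by an orthogonal matrix does not change the law of the new state in Algorithm 1. Thus $P_k$ draws $Z_1$ given $X$, and then $X$ given $Z_1$. Such a kernel is reversible. $\square$

For $t<1$ write $\eta=1-t$. With $\zeta\sim\gamma$, define

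$$
f_t(y)=\mathbb Ef(y+\sqrt\eta\,\zeta),\qquad \psi_t=\log f_t,
$$

$$
F_t(z)=\int f_t(za)\,\omega(da),\qquad Q_{t,z}(da)=\frac{f_t(za)}{F_t(z)}\,\omega(da).
$$

The process $F_t(Z_t)$ is a continuous $\mathbb P_0$-martingale from $1$ to $F(Z_1)$. It is the density of $\mathbb P$ on the history of $Z$ up to time $t$. Under $\mathbb P$, the conditional law of $a$ given $Z_t=z$ is $Q_{t,z}$.

By Prékopa's theorem, $\psi_t$ is concave. Differentiation gives

$$
\nabla\psi_t(y)=\mathbb E_{\mathbb P}[\nabla\log f(X)\mid Y_t=y],\qquad
\nabla^2\psi_t(y)=\frac{\Sigma_t(y)-I}{\eta},
$$

where $\eta\Sigma_t(y)=\operatorname{Cov}_{\mathbb P}(X\mid Y_t=y)$. Hence $0\preceq\Sigma_t\preceq I$, and $\nabla\psi_t$ is $\eta^{-1}$-Lipschitz. By (2) and Jensen's inequality,

$$
\mathbb E_{\mathbb P}|\nabla\psi_t(Y_t)|^p\le(pG)^p\qquad(p\ge1).\tag{7}
$$

**Lemma 1.** *We have $|\bar x|^2\le2D$ and*

$$
\log f(x)\le D+T+\bar x\cdot x,\qquad
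\psi_t(y)\le2\Lambda+\bar x\cdot y,\qquad
\psi_t(0)\le t\Lambda .
$$

*Proof.* Inequality (4) with $u(x)=\bar x\cdot x$ gives $|\bar x|^2\le D+|\bar x|^2/2$. Integration by parts gives $\mathbb E_\pi\nabla\log f=\bar x$ and $\mathbb E_\pi[X\cdot\nabla\log f(X)]=-T$. Averaging the tangent inequality

$$
\log f(x)\le\log f(X)+\nabla\log f(X)\cdot(x-X)
$$

over $X\sim\pi$ proves the bound on $\log f$. Gaussian smoothing adds $\eta|\bar x|^2/2\le D$ to this bound, which gives the bound on $\psi_t(y)$.

The vector $\sqrt t X+\sqrt{1-t}\,\zeta$ has the log-concave density $y\mapsto f_t(\sqrt t\,y)$ relative to $\gamma$. Its value of $T$ is $tT$. Its relative entropy is at most $tD$, by entropy decay along the Ornstein–Uhlenbeck semigroup. Applying the bound on $\log f$ to this density at the origin gives $\psi_t(0)\le t(D+T)$. $\square$

*Proof of Proposition 1.* Write $\Sigma_t=\Sigma_t(Y_t)$ and $v_t=\nabla\psi_t(Y_t)$. The standard identities for the Föllmer process [14, 17], with expectations under $\mathbb P$, are

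$$
D=\frac12\int_0^1\mathbb E|v_t|^2dt,\qquad
\mathbb E|v_t|^2=|\bar x|^2+\int_0^t\frac{\mathbb E|I-\Sigma_s|^2}{(1-s)^2}\,ds,\qquad
(1-t)\,\mathbb E\Sigma_t=\int_t^1\mathbb E\Sigma_s^2\,ds .
$$

The last identity and $\Sigma_t^2\preceq\Sigma_t$ show that $\mathbb E\operatorname{tr}\Sigma_t$ is nondecreasing. Since $|I-\Sigma_s|^2\le\operatorname{tr}(I-\Sigma_s)$ and $\Sigma_0=\operatorname{Cov}_\pi X$, we obtain $\mathbb E|v_t|^2\le d/(1-t)$. Also $\mathbb E|v_t|^2\le4G^2$ by (7). Splitting the first integral at $1-G^{-2}$ yields $D\le d\log G+2$. Since $T\le d$, part 1 follows.

For part 2, averaging over the data gives $\mathbb ED=\mathcal I$ and $\mathbb ET=0$. Log-concavity gives $\operatorname{Cov}_\pi X\preceq I$, so $T\ge-|\bar x|^2\ge-2D$. Therefore $\mathbb ET_+=\mathbb ET_-\le2\mathcal I$. $\square$

### A.2 The Posterior on the Sphere

In this subsection $k\ge100K$. Call $z$ *good at time $t$* if

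$$
|z^\top\bar x|^2\le16\Lambda k\qquad\text{and}\qquad F_t(z)\ge e^{-10K}.
$$

Let $\mathcal B$ be the event that $Z_t$ is not good at some time $t<1$. When $t$ and $z$ are fixed, we write $Q=Q_{t,z}$ and $\nabla\psi=\nabla\psi_t(za)$.

**Lemma 2.** *We have $\mathbb P(\mathcal B)\le2e^{-10K}$. If $z$ is good at time $t$, and $R\le e^{10K}Q$ is a probability measure, then*

$$
\frac{dQ}{d\omega}\le e^k,\qquad
\mathbb E_Qe^{\eta|\nabla\psi|^2/4}\le e^{21K},\qquad
\|\mathbb E_R\,aa^\top\|\le\frac{CK}{k}.
$$

*Proof.* Optional stopping under $\mathbb P_0$ shows that $F_t(Z_t)$ reaches $e^{-10K}$ with $\mathbb P$-probability at most $e^{-10K}$. Since $|\bar x|^2\le2\Lambda$, Doob's inequality for $\exp\{|Z_t^\top\bar x|^2/(8\Lambda)\}$ gives

$$
\mathbb P_0\Big\{\sup_t|Z_t^\top\bar x|^2\ge16\Lambda k\Big\}\le2^{k/2}e^{-2k}\le e^{-k}.\tag{8}
$$

Lemma 1 gives $\mathbb E_\gamma f^2\le e^{6\Lambda}$. By the Cauchy–Schwarz inequality, the event in (8) has $\mathbb P$-probability at most $e^{3\Lambda-k/2}\le e^{-10K}$. This bounds $\mathbb P(\mathcal B)$.

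Now let $z$ be good and put $\xi=z^\top\bar x$. Lemma 1 gives

$$
dQ/d\omega\le e^{2\Lambda+\xi\cdot a+10K}\le e^k .\tag{9}
$$

The function $V(y)=2\Lambda+\bar x\cdot y-\psi_t(y)$ is nonnegative and convex, with $\eta^{-1}$-Lipschitz gradient. Thus $\eta|\nabla\psi|^2\le2|\bar x|^2+4V(za)\le4\Lambda+4V(za)$, and

$$
\mathbb E_Qe^{\eta|\nabla\psi|^2/4}\le e^{3\Lambda+10K}\int e^{\xi\cdot a}\,\omega(da)\le e^{11\Lambda+10K}\le e^{21K}.
$$

The first inequality in (9) also gives $\int(dQ/d\omega)^2d\omega\le e^{56K}$. For a unit vector $\theta$, the Cauchy–Schwarz inequality then yields $\mathbb E_Re^{k(\theta\cdot a)^2/8}\le2^{1/4}e^{38K}$. Jensen's inequality gives the last claim. $\square$

The sphere is not convex, so concentration for $Q$ does not follow directly from log-concavity. We compare $Q$ with a measure on the ball. For $|y|\le1$ in $\mathbb R^k$, set

$$
p(y)=\exp\big\{\psi_t(zy)+k(1-|y|^2)/4\big\}.
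$$

Let $B_t(z)$ be the average of $p$ over the unit ball, and put $\Delta_t(z)=\log_+\{B_t(z)/F_t(z)\}$.

**Lemma 3.** *For every $t<1$, we have $\mathbb E_{\mathbb P}e^{\Delta_t(Z_t)}\le5$. Suppose $z$ is good at time $t$. Let $u(a)$ be either $\sqrt\eta\,\theta\cdot\nabla\psi_t(za)$ or $\sqrt{k/2}\,\theta\cdot a$, where $\theta$ is a unit vector. Then*

$$
\mathbb E_Q\exp\{(u-\mathbb E_Qu)^2/64\}\le Ce^{\Delta_t(z)} .
$$

*Proof.* There are four steps.

*1. The size of $\Delta_t$.* If $|y|=r$, Lemma 1 gives $\mathbb E_{\mathbb P_0}f_t(Z_ty)=f_{t(1-r^2)}(0)\le e^{(1-r^2)\Lambda}$. Using $\Lambda\le k/8$ and $1-r^2\le2\log(1/r)$, we get

$$
\mathbb E_{\mathbb P}\frac{B_t(Z_t)}{F_t(Z_t)}=\mathbb E_{\mathbb P_0}B_t(Z_t)\le\int_0^1kr^{k-1}r^{-3k/4}\,dr=4 .
$$

This proves the first claim.

*2. Concentration on the ball.* Let $\widetilde Q$ have density proportional to $p$ on the ball, and extend $u$ to the ball by its defining formula. We claim that $u$ is subgaussian under $\widetilde Q$. For the second choice of $u$, this follows from the factor $e^{-k|y|^2/4}$ in $p$.

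For the first choice, let $B(v)$ be the ball average obtained by replacing $\psi_t(zy)$ with $\psi_t(v+zy)$. By Prékopa's theorem $\log B$ is concave, and its gradient at zero is $\tilde w=\mathbb E_{\widetilde Q}\nabla\psi_t(zy)$. Also,

$$
\psi_t(v+zy)\ge\psi_t(zy)+v\cdot\nabla\psi_t(zy)-|v|^2/(2\eta).
$$

Therefore

$$
\mathbb E_{\widetilde Q}e^{v\cdot\nabla\psi_t(zy)}\le e^{|v|^2/(2\eta)}\frac{B(v)}{B(0)}\le e^{v\cdot\tilde w+|v|^2/(2\eta)},
$$

as claimed. In both cases $\tilde u=u-\mathbb E_{\widetilde Q}u$ satisfies $\mathbb E_{\widetilde Q}e^{\tilde u^2/4}\le\sqrt2$.

*3. Passage to the sphere.* Let $y_0$ maximize $p$ on the closed ball. The map $(a,s)\mapsto y=y_0+s(a-y_0)$, with $0\le s\le1$, carries the measure

$$
(1-y_0\cdot a)\,\omega(da)\;ks^{k-1}ds\tag{10}
$$

to the uniform probability measure on the ball. The convex function $-\log p$ is nondecreasing along the segment from $y_0$ to $a$. Its derivative at $y$ in the direction $a-y$ is thus nonnegative. By (6),

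$$
\log\frac{p(y)}{p(a)}\ge\frac\eta2|\nabla\psi_t(za)-\nabla\psi_t(zy)|^2+\frac k4|a-y|^2\ge\frac12\{\tilde u(a)-\tilde u(y)\}^2 .
$$

It follows that $p(a)e^{\tilde u(a)^2/8}\le p(y)e^{\tilde u(y)^2/4}$. Integrating against (10) gives

$$
\mathbb E_Q\big[(1-y_0\cdot a)\,e^{\tilde u^2/8}\big]\le\sqrt2\,B_t(z)/F_t(z).\tag{11}
$$

*4. Removing the weight.* Rotate so that $y_0$ lies on the first axis. Then $1-y_0\cdot a\ge(1-a_1^2)/2$. With $r=(k-3)/2$, the density of $a_1$ under $\omega$ is at most $\sqrt k(1-a_1^2)^r$. Lemma 2 and Jensen's inequality give

$$
\mathbb E_Q(1-y_0\cdot a)^{-1}\le\big(e^k\,2^{r+1}\sqrt k\big)^{1/r}\le C.
$$

Together with (11) and the Cauchy–Schwarz inequality, this yields $\mathbb E_Qe^{\tilde u^2/16}\le Ce^{\Delta_t(z)}$. Comparison with an independent copy of $u$ gives

$$
\mathbb E_Qe^{(u-\mathbb E_Qu)^2/64}\le\big(\mathbb E_Qe^{\tilde u^2/32}\big)^2\le\mathbb E_Qe^{\tilde u^2/16}. \qquad\square
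$$

Define the matrix $S(a)=\nabla\psi_t(za)\,a^\top$, so that $\nabla\log F_t(z)=\mathbb E_QS$. The next lemma is the stability estimate.

**Lemma 4.** *Let $z$ be good at time $t$, let $R\le e^{10K}Q$ be a probability measure, and let $\ell\ge1$. With $\Delta=\Delta_t(z)$,*

$$
|\mathbb E_RS-\mathbb E_QS|^2\le\frac{CK}{k\eta}\Big\{\ell\,\mathrm{KL}(R\|Q)+\Delta\mathbf 1_{\{\Delta>\ell\}}\Big\}+\frac{Ce^{-10K}}\eta .
$$

*Proof.* Any function $u$ with $\mathbb E_Qe^{u^2}\le Ce^\Delta$ satisfies

$$
|\mathbb E_Ru-\mathbb E_Qu|^2\le C\big\{\ell\,\mathrm{KL}(R\|Q)+\Delta\mathbf 1_{\{\Delta>\ell\}}\big\}.\tag{12}
$$

If $\Delta\le\ell$, this follows from (5). If $\Delta>\ell$, bound the left side by $2\mathbb E_Ru^2+2\mathbb E_Qu^2$ and apply (4) to $u^2$.

Put $\bar a=\mathbb E_Qa$, $w=\mathbb E_Q\nabla\psi$ and $E=\{\eta|\nabla\psi|^2\le400K\}$. Fix a matrix $U$ with $|U|=1$. Up to a constant, $\langle U,S\rangle$ equals $u_1+u_2+u_3$, where

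$$
u_1=(\nabla\psi-w)^\top U\bar a,\qquad
u_2=\mathbf 1_E\,\nabla\psi^\top U(a-\bar a),\qquad
u_3=\mathbf 1_{E^c}\,\nabla\psi^\top U(a-\bar a).
$$

Lemma 2 gives $|U\bar a|^2\le|\bar a|^2\le CK/k$. We also have $u_2^2\le400K|U(a-\bar a)|^2/\eta$. By the singular value decomposition, $|U(a-\bar a)|^2$ is a convex combination of terms $\{\theta\cdot(a-\bar a)\}^2$ with $|\theta|=1$. Lemma 3 and convexity of the exponential therefore give

$$
\mathbb E_Q\exp\{ck\eta\,u_i^2/K\}\le Ce^\Delta\qquad(i=1,2).
$$

Applying (12) to these two functions produces the first term of the claimed bound.

For the third function, use $|u_3|\le2|\nabla\psi|\mathbf 1_{E^c}$ and the inequality $s\mathbf 1_{\{s>400K\}}\le8e^{s/4-50K}$. By Lemma 2, both $\mathbb E_Qu_3^2$ and $\mathbb E_Ru_3^2$ are at most $Ce^{-10K}/\eta$. Taking the supremum over $U$ completes the proof. $\square$

### A.3 Convergence

Set $W=2e^K$ and $\eta_0=\{\varepsilon/(KG)\}^2$. Since $K\le2e^J$ and $J>1$,

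$$
\int_0^{1-\eta_0}\frac{dt}{1-t}\le6J.\tag{13}
$$

Suppose $\rho$ is a measure of total mass at most one, with density at most $W$ relative to the $\mathbb P$-law of $(Z_t,a)$. Hölder's inequality and (7) with $p=2K$ give

$$
\int|\nabla\psi_t(za)|^2\,d\rho\le W^{1/K}(2KG)^2\le CK^2G^2 .\tag{14}
$$

We will also use $e^{-K}\le\varepsilon/G$.

*Proof of Theorem 1.* Write $g=d\nu/d\pi$ and $\mathcal E=\mathrm{KL}(\nu\|\pi)$, and let $d\mathbb M=g(X)\,d\mathbb P$. Define

$$
g_t(y)=\mathbb E_{\mathbb P}[g(X)\mid Y_t=y],\qquad
h_t(z)=\mathbb E_{Q_{t,z}}g_t(za),\qquad
R_{t,z}(da)=\frac{g_t(za)}{h_t(z)}\,Q_{t,z}(da).
$$

Both $g_t$ and $h_t$ take values in $[1/2,W]$. The measure $R_{t,z}$ is the conditional law of $a$ under $\mathbb M$, and $R_{t,z}\le2WQ_{t,z}\le e^{10K}Q_{t,z}$. Below, $R$ and $Q$ are evaluated at $(t,Z_t)$.

*1. Entropy identities.* The processes $g_t(Y_t)$ and $h_t(Z_t)$ are bounded continuous $\mathbb P$-martingales in the filtrations of $Y$ and $Z$, respectively. Both start at one. Put $v_t=\nabla\log g_t(Y_t)$. Itô's formula for $s\log s$ gives

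$$
\mathcal E=\frac12\int_0^1\mathbb E_{\mathbb M}|v_t|^2dt,\qquad
\mathrm{KL}(\mathbb M_{Z_1}\|\mathbb P_{Z_1})=\frac12\int_0^1\mathbb E_{\mathbb M}|\nabla\log h_t(Z_t)|^2dt,
$$

where subscripts denote marginal laws. Differentiating $h_t$ gives

$$
\nabla\log h_t=\mathbb E_R[v_ta^\top]+\mathbb E_RS-\mathbb E_QS .
$$

By the proof of Proposition 2, the measures $\nu P_k$ and $\pi$ are the images of $\mathbb M_{Z_1}$ and $\mathbb P_{Z_1}$ under the same kernel. Hence

$$
\mathrm{KL}(\nu P_k\|\pi)\le\int_0^1\mathbb E_{\mathbb M}\big|\mathbb E_R[v_ta^\top]\big|^2dt+\int_0^1\mathbb E_{\mathbb M}|\mathbb E_RS-\mathbb E_QS|^2dt .\tag{15}
$$

*2. The first integral.* The Cauchy–Schwarz inequality gives

$$
\big|\mathbb E_R[v_ta^\top]\big|^2\le\|\mathbb E_R\,aa^\top\|\;\mathbb E_R|v_t|^2.\tag{16}
$$

By Lemma 2, the times at which $Z_t$ is good contribute at most $CK\mathcal E/k$. At the other times use $\|\mathbb E_Raa^\top\|\le1$ and $g_t\ge1/2$. Their contribution is at most

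$$
2\,\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal B}\int_0^1|\nabla g_t(Y_t)|^2dt\Big]\le CW^2\,\mathbb P(\mathcal B)^{1/2}\le Ce^{-3K}\le C\varepsilon^2 .
$$

Here the inner integral is the quadratic variation of a martingale bounded by $W$. Its second moment is at most $CW^4$ by Burkholder's inequality.

*3. The second integral at good times $t\le1-\eta_0$.* The chain rule for relative entropy gives

$$
\mathrm{KL}(\mathbb M_{Z_t}\|\mathbb P_{Z_t})+\mathbb E_{\mathbb M}\mathrm{KL}(R\|Q)\le\mathcal E .
$$

Take $\ell=4\log(1/\varepsilon)$ and write $\Delta=\Delta_t(Z_t)$. By (4) and Lemma 3,

$$
\mathbb E_{\mathbb M}\big[\Delta\mathbf 1_{\{\Delta>\ell\}}\big]\le2\mathcal E+2\log\big(1+e^{-\ell/2}\,\mathbb E_{\mathbb P}e^\Delta\big)\le2\mathcal E+10\varepsilon^2 .
$$

Lemma 4 and (13) bound the contribution of these times by

$$
\frac{CKJ}{k}(\ell\mathcal E+\varepsilon^2)+CJe^{-10K}\le\frac{CKJ\ell}{k}\,\mathcal E+C\varepsilon^2 .
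$$

*4. The rest of the second integral.* We always have

$$
|\mathbb E_RS-\mathbb E_QS|^2\le2\,\mathbb E_R|\nabla\psi|^2+2\,\mathbb E_Q|\nabla\psi|^2 .
$$

Draw $z$ from $\mathbb M_{Z_t}$, and then draw $a$ from either $R$ or $Q$. In both cases the joint law has density at most $W$ relative to the $\mathbb P$-law of $(Z_t,a)$. By (14), the times $t>1-\eta_0$ contribute at most $C\eta_0K^2G^2=C\varepsilon^2$. By (7) with $p=4$, the times at which $Z_t$ is not good contribute at most

$$
CWG^2\,\mathbb P(\mathcal B)^{1/2}\le CG^2e^{-4K}\le C\varepsilon^2 .
$$

Adding these estimates in (15) proves the theorem. $\square$

*Proof of Proposition 3.* Under $\mathbb P_0$ we have $\log F_t(Z_t)=N_t-\langle N\rangle_t/2$, where $N$ is a continuous local martingale with $N_0=0$ and $d\langle N\rangle_t=|\mathbb E_QS|^2dt$. Let $\tau$ be the first time at which $F_t(Z_t)\le e^{-K}$ or $|Z_t^\top\bar x|^2\ge16\Lambda k$. Set $\tau=1$ if there is no such time.

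Before $\tau$, the matrix $Z_t$ is good. As in (16), Lemma 2 gives $|\mathbb E_QS|^2\le CK^2/(k\eta)$. By (13),

$$
\langle N\rangle_{\tau\wedge(1-\eta_0)}\le CK^2J/k\le K/8,
$$

provided the constant in the condition on $k$ is large enough.

For later times, apply (14) to the measure $\mathbf 1_{\{F_t(z)\ge e^{-K}\}}\,\mathbb P_0(Z_t\in dz)\,Q_{t,z}(da)$. It shows that the remaining quadratic variation up to $\tau$ has expectation at most $C\varepsilon^2$. Therefore $\mathbb P_0\{\langle N\rangle_\tau>K/4\}\le C\varepsilon^2$.

If $\langle N\rangle_\tau\le K/4$ and $F_\tau(Z_\tau)\le e^{-K}$, then $N_\tau\le-7K/8$. By the exponential martingale inequality, this has probability at most $\exp\{-(7K/8)^2/(K/2)\}\le e^{-K}\le\varepsilon$. The other cause of stopping has probability at most $e^{-k}$ by (8). $\square$

*Proof of Theorem 2.* It suffices to prove the bound $C\varepsilon$, because dividing $\varepsilon$ by an absolute constant changes the conditions on $k$ and $s$ only by constant factors. We may also assume that the probability in Proposition 3 is at most $1/2$, since otherwise the bound $C\varepsilon$ is trivial.

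In the first iteration, $Z$ is standard Gaussian. Let $\nu_1$ be the law of $x_{(1)}$ conditional on $F(Z)>e^{-K}$. It is within $C\varepsilon$ of the unconditional law in total variation. The conditional law of $Z$ is at most $2e^K\mathbb P_{Z_1}$, so $\nu_1\le2e^K\pi$.

Put $\nu=(\nu_1+\pi)/2$. Its density lies in $[1/2,2e^K]$, and $P_k$ preserves these bounds. For the stated $k$, the contraction factor in Theorem 1 is at most $1/2$. Thus

$$
\mathrm{KL}(\nu P_k^{s-1}\|\pi)\le2^{-(s-1)}(K+1)+C\varepsilon^2\le C\varepsilon^2 .
$$

Pinsker's inequality and the identity $\nu_1P_k^{s-1}-\pi=2(\nu P_k^{s-1}-\pi)$ give the error bound. The algorithm uses $1+s(k-1)$ forward solves, and $\log(K/\varepsilon)\le CJ$. $\square$

### A.4 Lower Bounds

*Proof of Theorem 3.* In both parts, $A$ is a known multiple of a Gaussian random matrix $\Gamma$. We append the algorithm's output as a final forward query and write $q'=q+1$. By linearity, we may take the queries on each side to be orthonormal. Let $\mathcal V$ and $\mathcal W$ be the spans of the forward and adjoint queries so far, and let $\Pi$ denote orthogonal projection. Each query is determined by the past and the random seed. Conditioning on the history therefore amounts to Gaussian conditioning on $\Gamma\Pi_{\mathcal V}$ and $\Pi_{\mathcal W}\Gamma$. All $o(1)$ terms refer to $\Lambda\to\infty$.

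*Part 1.* Take $n=\lfloor c\Lambda/\log\Lambda\rfloor$, $m=n-1$ and $A=n^2\Gamma$, with $\Gamma$ standard Gaussian. With probability $1-o(1)$, we have $\|A\|\le n^3$. Then $D+T\le\frac n2\log(1+n^6)+n\le\Lambda-1$ for small $c$, and (2) holds with $G=\Lambda^4$ by Section 4.1.

A posterior draw has $\mathbb E|AX|^2\le n$ and a standard Gaussian component in the kernel of $A$. With probability at least $0.98$, it is therefore nonzero and satisfies

$$
|\Gamma X|\le1000\,n^{-3/2}|X|.\tag{17}
$$

A correct algorithm finds such a vector with probability at least $0.7$.

After each forward query, make one additional adjoint query so that $\Gamma\mathcal V\subseteq\mathcal W$. Then $\dim\mathcal W\le q'$ throughout. The new part of an adjoint response is standard Gaussian on $\mathcal V^\perp$. The new part of a forward response has a uniform direction in $\mathcal W^\perp$ and an independent length with law $\chi_{m-\dim\mathcal W}$.

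We can thus run the same algorithm against an $n\times n$ Gaussian matrix. Maintain a linear isometry between the algorithm's space $\mathcal W\subseteq\mathbb R^{n-1}$ and the actual one in $\mathbb R^n$. Match each new adjoint query to any unit vector orthogonal to the actual space. Match each new response direction to a uniformly drawn unit vector orthogonal to the algorithm's space. The algorithm's view changes only in that each new length has one more degree of freedom.

Since $\mathrm{KL}(\chi_j\|\chi_{j+1})\le C/j$, the two views have relative entropy at most $Cq'/n$ when $q'\le n/2$. If $q'\le cn$, Pinsker's inequality shows that the algorithm finds a nonzero vector satisfying (17) for the square matrix with probability at least $0.6$. But the least singular value of that matrix is at most $\delta/\sqrt n$ with probability at most $C\delta$ [13]. Taking $\delta=1000/n$ gives a contradiction.

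*Part 2.* Take

$$
n=\lceil\Lambda^2\rceil,\qquad m=n^6,\qquad\alpha=\frac{4\log m}\Lambda,\qquad A=\sqrt{\Lambda/n}\;\Gamma .
$$

Under $\mathsf P_0$, the entries of $\Gamma$ are independent standard Gaussians. Under $\mathsf P_j$, the entries of row $j$ have variance $1+\alpha$ instead.

Let $A_i$ denote the rows of $A$. The posterior is the mixture of the laws $\mathcal N(A_i,I)$ with weights proportional to $e^{|A_i|^2/2}$. Hence $D\le\max_i|A_i|^2/2$, $T\le0$ and $|\nabla\Phi|\le\max_i|A_i|$.

Under $\mathsf P_j$, with probability $1-o(1)$, every entry of $AA^\top$ is within $C\sqrt{\log m}$ of the corresponding entry of $\Lambda(I+\alpha e_je_j^\top)$. On this event (2) and (3) hold, and $|A_j|^2-|A_i|^2\ge3\log m$ for all $i\ne j$. Component $j$ then has weight $1-o(1)$. For a draw $X$ from this component, with probability $1-o(1)$, we have $(AX)_j\ge\Lambda/2$ while all other coordinates of $AX$ are at most $C\sqrt{\Lambda\log m}$. A correct algorithm therefore identifies $j$ from $q'$ queries with $\mathsf P_j$-probability at least $0.7$.

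We may assume $q'\le n$. For a given $j$, stop the run just before a query if either

- $|e_j^\top\Pi_{\mathcal W}\Gamma\Pi_{\mathcal V^\perp}|^2>1$, or
- the query is an adjoint query $w$ with $w_j^2>n^{-1/2}$.

Let $E_j$ be the event that the run is stopped or reports $j$. Then $\mathsf P_j(E_j)\ge0.7$.

Under $\mathsf P_0$, each adjoint response is standard Gaussian on the current $\mathcal V^\perp$, and this space only shrinks. So $\mathbb E|\Pi_{\mathcal W}\Gamma\Pi_{\mathcal V^\perp}|^2\le q'n$ at every step. Also, a unit vector has at most $\sqrt n$ coordinates with $w_j^2>n^{-1/2}$. Therefore

$$
\sum_j\mathsf P_0(E_j)\le1+q'^2n+q'\sqrt n\le3n^3,
$$

and some $j$ has $\mathsf P_0(E_j)\le3n^{-3}$. Fix this $j$.

Put $p=\Pi_{\mathcal W}e_j$, $p'=e_j-p$ and $\alpha'=\alpha/(1+\alpha|p|^2)\le\alpha$. Let $v$ range over an orthonormal basis of $\mathcal V^\perp$. Under $\mathsf P_j$, given the history, the vectors $\Pi_{\mathcal W^\perp}\Gamma v$ are independent, with laws

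$$
\mathcal N\big(\alpha'(p\cdot\Gamma v)\,p',\ \Pi_{\mathcal W^\perp}+\alpha'p'p'^\top\big).
$$

Before stopping, $\sum_v(p\cdot\Gamma v)^2\le1$. A forward response thus has conditional relative entropy at most $\alpha^2/2+\alpha^2/4$ with respect to $\mathsf P_0$. For an adjoint query $w\perp\mathcal W$ we have $w\cdot p'=w_j$, and the corresponding bound is $\alpha^2w_j^2/2+n\alpha^2w_j^4/4\le\alpha^2$.

The stopped histories therefore have relative entropy at most $q'\alpha^2$. Applying data processing to $E_j$ gives

$$
q'\alpha^2\ge0.7\log(n^3/3)-\log2 .
$$

Hence $q\ge c\Lambda^2/\log\Lambda$. $\square$
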